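# Instance-Optimal Sequential PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how early a pac-learner can stop when it chooses its own sample size. For noise-free data and a class of VC dimension $d$, Schuurmans and Greiner gave a stopping rule with expected sample size $O(T_0)$, where $T_0=\frac1\epsilon(d\ln\frac1\epsilon+\ln\frac1\delta)$. We remove the noise-free assumption and strengthen the worst case guarantee to one for each distribution separately. Our procedure is correct under arbitrary label noise. On *every* distribution $D$ its expected sample size is $O(T_0+\Lambda\,T^*(D))$. Here $T^*(D)$ is the cost of the best correct proper learner, even one designed for $D$, and

$$\Lambda=1+\sqrt{\frac{d}{\ln(1/\delta)}}+\frac{\ln\ln(1/\epsilon)}{\ln(1/\delta)} .$$

We also show that the factor $\Lambda$ is optimal for every concept class once $\epsilon\le 1/(16d^2)$. The main step is a lower bound, valid for a single distribution and all stopping rules, in terms of the Gaussian width of the nearly optimal concepts.

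## 1 Introduction

### 1.1 Model

Let $C$ be a class of concepts $X\to\{0,1\}$ with VC dimension $1\le d<\infty$, satisfying the usual measurability conditions. Examples $(x,y)$ are drawn independently from an unknown distribution $D$ on $X\times\{0,1\}$, whose marginal on $X$ is P. Nothing is assumed about the labels. Write

$$e(h)=D\{h(x)\ne y\},\qquad \Delta(h)=e(h)-\inf_{g\in C}e(g),\qquad d_{\rm P}(f,g)={\rm P}\{f\neq g\}.$$

A hypothesis is *$\epsilon$-bad* if $\Delta(h)>\epsilon$. We call $D$ *noise-free* if some concept has error zero.

**Definition 1 (Pac-learning problem)** *A learner $L$, possibly randomized, reads examples until a stopping time $T_L$ and then returns a concept in $C$. It* solves *$(C,\epsilon,\delta)$ if, under every $D$, it halts with probability 1 and returns an $\epsilon$-bad concept with probability at most $\delta$.*

**Definition 2 (Instance complexity)** *$T^*(D)$ is the infimum of ${\rm E}_DT_L$ over all learners that solve $(C,\epsilon,\delta)$.*

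The learner in Definition 2 may be built around a complete description of $D$. It only has to remain correct if the data come from another distribution.

Throughout, $0<\epsilon\le\frac1{16}$ and $0<\delta\le\frac1{64}$. We put

$$\lambda=\ln\tfrac1\delta,\qquad \bar\lambda=\lambda+\ln\ln\tfrac1\epsilon,\qquad T_0=\tfrac1\epsilon\left(d\ln\tfrac1\epsilon+\lambda\right),\qquad \Lambda=\sqrt{d/\lambda}+\bar\lambda/\lambda .$$

The letters $K$ and $c$ denote positive absolute constants that may change from line to line, and $\langle f,g\rangle=\int fg\,d{\rm P}$.

### 1.2 Issue

The main result of Schuurmans and Greiner [SG95, Theorems 1 and 2] is that their sequential Procedure S pac-learns $C$ from $O(T_0)$ noise-free examples on average. They argue that the real benefit of stopping on-line is that the cost adapts to the distribution actually encountered. Their evidence for this is experimental, since the theorem is a worst case bound.

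The order of that worst case is now understood. A fixed sample of size $\Theta((d+\lambda)/\epsilon)$ is optimal when hypotheses outside $C$ are allowed [Han16]. For *proper* learners, which return members of $C$ as S does, the factor $\ln\frac1\epsilon$ is needed for some classes [BHMZ20].

With noise, much more depends on the stopping rule. A fixed sample must have size $\Omega((d+\lambda)/\epsilon^2)$ [AB99], although many distributions need far less. We ask whether one rule can stop, on every distribution, nearly as early as correctness permits.

**Approach:** Before halting, a learner must rule out the possibility that some concept is much better than its answer. We show that when the nearly optimal concepts are varied enough to delay our procedure, $D$ can be perturbed in favour of a random one of them in a way that no test reliably detects. Every other correct learner is then delayed as well.

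### 1.3 Results

In Section 2 we introduce Procedure A and prove it correct under arbitrary noise (Theorem 1). We bound its expected sample size by two geometric quantities of $D$ (Theorem 2), and show that these quantities also bound the cost of every learner from below (Theorem 4). This gives the main result (Theorem 5): for every $C$ and every $D$,

$${\rm E}_DT_{\tt A}\ \le\ K\big(T_0+\Lambda\,T^*(D)\big).\tag{1}$$

On noise-free data the cost is $O(T_0)$, as in [SG95]. It drops to $O((d+\lambda)/\epsilon)$ if improper answers are admitted (Proposition 3).

In Section 3 we show that, for every class and $\epsilon\le1/(16d^2)$, no learner can improve the order of $\Lambda$ in (1) (Theorem 6).

### 1.4 Significance and related work

These results determine the price of not knowing the distribution in advance. When $\ln\frac1\delta\ge d+\ln\ln\frac1\epsilon$, it is an absolute constant factor, apart from the additive noise-free cost. For comparison, the usual VC estimates and a two-point lower bound give (1) only with the factor $1+d\ln(1/\epsilon)/\lambda$.

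There are several limitations. Our constants are large, and we do not improve the explicit constants of [SG95]. We do not claim that the additive term $T_0$ is optimal for each class. The comparison is with proper learners, and we do not address computation time.

**Related work:** Mathiasen, Qian and Zhivotovskiy [MQZ26] attain the optimal *worst case* rate at each noise level with an improper learner. Proper learners cannot always attain that rate [HLZ24]. Neither result compares stopping times on an individual distribution.

Distribution-dependent upper bounds and data-dependent error certificates are well known from localization theory [Kol06], and Theorems 1 and 2 use these standard methods. The new ingredient is the lower bound of Theorem 4(ii).

Instance-wise questions have been studied extensively for best arm identification [GK16, CLQ17]. Gaussian widths appear in the linear bandit bounds of [KJKJ20], where the width lower bound concerns a particular estimator. The $\ln\ln$ cost of adaptation goes back to Farrell [Far64], and a worst case $\sqrt d$ lower bound for verifying a hypothesis appears in [MS23].

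Our lower bound uses the second moment method for mixtures (see [ABDL10]) and Talagrand's growth criterion [Tal14]. Lemma 9 borrows three further ideas: passing to a well spread subfamily [ALWZ21], bounding the overlap of two random sets by conditioning on common points [RZ26], and differentiating along a varying exponent [Gro75]. The published results that we rely on are stated as (F1)–(F6) in Appendix B.

## 2 Distribution-*free* pac-learning under noise

We assume a hypothesizer $H$ that returns a concept with the fewest training errors. On noise-free data this is an arbitrary consistent hypothesizer. Empirical errors and distances are written $\hat e$ and $\hat d$.

**Obvious approach:** Procedure S tests whether a hypothesis has error below $\epsilon$. With noise there may be no such concept. One could instead estimate every error to within $\epsilon/2$, but this is wasteful. Concepts that nearly coincide share most of their sampling error, and poor concepts need only rough estimates.

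**Improved approach:** Procedure A compares its candidate with each rival, using a margin that depends on how often the two disagree (Figure 1). The margin needs no union bound over $C$, because one better rival suffices to reject a bad candidate. The optional second hypothesizer $H'$ is used only in Proposition 3.

> **Procedure A** $(C,\epsilon,\delta,H)$
>
> FOR $k=1,2,\dots$, with $n_k=2^k\lceil (d+\lambda)/\epsilon\rceil$ and $\lambda_k=\ln(8k^2/\delta)$:
>
> - OBTAIN a candidate from $H$ (and one from $H'$, if supplied), using $n_k$ new examples.
> - COLLECT $n_k$ further examples, and compute $\hat e$ and $\hat d$ on them.
> - RETURN a candidate $f$ if, for all $g\in C$,
> $$\hat e(f)-\hat e(g)+2\sqrt{\hat d(f,g)\lambda_k/n_k}+3\lambda_k/n_k\ \le\ \epsilon .\tag{2}$$

Figure 1: Procedure A

**Theorem 1 (Correctness)** *Under every $D$, Procedure A halts with probability 1 and returns an $\epsilon$-bad hypothesis with probability at most $\delta$.*

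**Proof** Condition on an $\epsilon$-bad candidate $f$ at stage $k$. Fix $g\in C$ with $e(f)-e(g)>\epsilon$, and let $\rho=d_{\rm P}(f,g)$. By the Bernstein and Chernoff inequalities, with probability at least $1-2e^{-\lambda_k}$,

$$e(f)-e(g)\le\hat e(f)-\hat e(g)+\sqrt{\frac{2\rho\lambda_k}{n_k}}+\frac{2\lambda_k}{3n_k},\qquad \rho\le2\hat d(f,g)+\frac{2\lambda_k}{n_k}.$$

Then (2) fails for $g$. The total probability of accepting a bad candidate is at most $\sum_k4e^{-\lambda_k}<\delta$. Halting follows from Theorem 2. □

Let $(G_f)$ be the centered Gaussian process with ${\rm E}G_fG_g=\langle f,g\rangle$. The *Gaussian width* of $A\subseteq C$ is $w(A)={\rm E}\sup_{f\in A}G_f$, understood as a supremum over finite subsets. Let $C_r=\{h\in C:\Delta(h)\le r\}$, let $\sigma_r^2$ be its $d_{\rm P}$-diameter, and define

$$\Gamma=\sup_{r\ge\epsilon}\frac{w(C_r)^2}{r^2},\qquad V=\sup_{r\ge\epsilon}\frac{\sigma_r^2}{r^2}.$$

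**Theorem 2 (Data efficiency)** *For every $D$, ${\rm E}_DT_{\tt A}\le K(\Gamma+V\bar\lambda+T_0)$.*

**Proof** Put $N=\Gamma+V\bar\lambda+T_0$ and $\alpha=\epsilon/1000$. Consider a sample of size at least $BN$, where $B$ is a large absolute constant.

By (F2), with probability at least $15/16$ we have $\hat d\le2d_{\rm P}+\alpha$ on $C\times C$. For each $r=2^i\epsilon$ with $0\le i\le\lceil\log_2\frac1\epsilon\rceil$, take a maximal $\alpha$-separated subset of $C_r$. By (F1) the logarithm of its size is at most $Kd\ln\frac1\epsilon$. Apply (F3) to each of these nets with $u=K\bar\lambda$. With probability at least $15/16$, all error differences within each net are estimated to within $Kr/\sqrt B$.

Moving a concept to its nearest net point changes $\hat e-e$ by at most $4\alpha$. So, for large $B$, with probability at least $7/8$ the bound on $\hat d$ holds together with

$$|\hat e(f)-\hat e(g)-e(f)+e(g)|\le r/16\qquad\text{for all }r\ge\epsilon\text{ and }f,g\in C_r .$$

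Suppose both samples of stage $k$ have these properties, and that

$$n_k\ge K(V+1/\epsilon)\lambda_k .\tag{3}$$

The first sample ensures that the candidate $f$ from $H$ has $\Delta(f)\le\epsilon/16$. Given $g\in C$, put $r=\max\{\epsilon,\Delta(g)\}$. On the second sample $\hat d(f,g)\le2r^2(V+1/\epsilon)$. The left side of (2) is therefore at most

$$\epsilon/16-\Delta(g)+r/16+r/4\le\epsilon,$$

and the procedure halts.

Let $k_0$ be the first stage with $n_k\ge BN$. We have $V\le\epsilon^{-2}$, and $\Gamma\le Kd\epsilon^{-2}$ by (F1). Hence $k_0\le K\ln(B/\epsilon)$ and $\lambda_{k_0}\le K\bar\lambda\ln B$. Since $(V+1/\epsilon)\bar\lambda\le N$, condition (3) holds at $k_0$ for large $B$. It continues to hold because $n_k/\lambda_k$ increases.

Each stage from $k_0$ on thus halts with conditional probability at least $3/4$. Summing the two geometric series gives ${\rm E}_DT_{\tt A}\le6n_{k_0}\le KN$. □

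**Proposition 3** *Let $D$ be noise-free.*

(i) *${\rm E}_DT_{\tt A}\le KT_0$.*

(ii) *Suppose that $H'$, given any number $n\ge m$ of examples, has error at most $\epsilon/32$ with probability at least $7/8$. Then ${\rm E}_DT_{\tt A}\le K(m+(d+\lambda)/\epsilon)$.*

**Proof** (i) Here $\sigma_r^2\le2r$. So $V\le2/\epsilon$, and $\Gamma\le KT_0$ by (F1).

(ii) Since $\hat d(f,g)\le\hat e(f)+\hat e(g)$, the left side of (2) is at most $2\hat e(f)+4\lambda_k/n_k$. The second term is at most $\epsilon/2$ for $k\ge6$. Once $n_k\ge m$, Markov's inequality gives $\hat e(f)\le\epsilon/4$ with probability at least $3/4$ for the candidate from $H'$. Sum as before. □

Taking for $H'$ the improper learner of [Han16], for which $m=O(d/\epsilon)$, gives the optimal noise-free order. The other upper bounds are unaffected.

For lower bounds we use the following consequence of data processing. If an event has probability at least $1/2$ under a law $\mathsf P$ and at most $\beta$ under $\mathsf P'$, then

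$${\rm KL}(\mathsf P\|\mathsf P')\ge\tfrac12\ln\tfrac1{4\beta}.\tag{4}$$

The right side is at least $\lambda/4$ when $\beta\le2\delta$. For runs of a learner under $D$ and $D'$, the left side is ${\rm E}_DT_L\cdot{\rm KL}(D\|D')$ by Wald's identity [Wal47].

**Theorem 4 (Data complexity)** *Let $L$ solve $(C,\epsilon,\delta)$, let $D$ be any distribution, and put $t={\rm E}_DT_L$. Then*

(i) *$V\lambda\le K(t+\lambda/\epsilon)$;*

(ii) *$\Gamma\le K\big((1+\sqrt{d/\lambda}\,)\,t+T_0\big)$.*

**Proof** Assume $t<\infty$ and fix $r\ge\epsilon$. For $v:X\to[-\frac12,\frac12]$, let $D_v$ have density $(1+(2y-1)v(x))/z_v$ with respect to $D$, where $z_v\in[\frac12,\frac32]$ is the normalizing constant. Write $e_v$ for error under $D_v$. Direct calculation gives

$$z_v\big(e_v(g)-e_v(f)\big)=e(g)-e(f)+\langle v,f-g\rangle .\tag{5}$$

Also ${\rm KL}(D\|D_v)\le\langle v,v\rangle$, because $s-s^2\le\ln(1+s)\le s$ for $|s|\le\frac12$.

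(i) If $\sigma_r^2\le32r$, then $\sigma_r^2/r^2\le32/\epsilon$. Otherwise choose $f_1,f_2\in C_r$ at distance $\rho\ge\sigma_r^2/2$, and set $v_1=-v_2=(8r/\rho)(f_1-f_2)$. For every $h\in C$,

$$\langle v_1,f_1-h\rangle+\langle v_2,f_2-h\rangle=8r,\qquad e(h)-e(f_i)\ge-r .$$

By (5), $h$ is $\epsilon$-bad for $D_{v_1}$ or for $D_{v_2}$. So for one value of $i$, the answer given under $D$ is bad for $D_{v_i}$ with probability at least $1/2$. Now (4) yields $64tr^2/\rho\ge\lambda/4$, which proves (i).

(ii) We turn $L$ into a test and then exhibit a perturbation that the test must miss.

*The test.* Fix $h_0\in C_r$. Let $\mathsf M_v$ be the law of $n$ independent pairs $(x_i,s_i)$, where $x_i\sim{\rm P}$, $s_i\in\{-1,1\}$ and ${\rm E}[s_i\mid x_i]=v(x_i)$. Given such pairs, draw $y_i\sim D(\cdot\mid x_i)$ independently, and keep $(x_i,y_i)$ when $s_i=2y_i-1$. Conditionally on their number, the kept examples are i.i.d. from $D_v$.

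Put $m_1=\lceil8t\rceil$ and $m_2=\lceil K(V+1/\epsilon)\lambda\rceil$. The test *accepts* if all of the following hold:

- At least $m_1+m_2$ examples are kept.
- On the first $m_1$ of them, $L$ halts with some $f\in C_\epsilon$. This set is still defined using $D$.
- On the next $m_2$ of them, $\hat e(h_0)-\hat e(f)\le2r$.

Take $n=32(m_1+m_2)$. By (i), $n\le K(t+\lambda/\epsilon)$.

For $f\in C_\epsilon$, the difference between the losses of $h_0$ and $f$ has variance at most $3\sigma_r^2$ under any $D_v$. By Bernstein's inequality, the final comparison deviates from its mean by $r$ or more with probability at most $\delta$.

For $v=0$ that mean is at most $r$. The three conditions then contribute failure probabilities of at most $\frac18$, $\frac18+\delta$ and $\delta$. So the test accepts with probability at least $1/2$.

Call $v$ *large* if $\langle v,h-h_0\rangle\ge7r$ for some $h\in C_r$. In that case (5) gives $e_v(h_0)-e_v(h)\ge4r$. Unless $f$ is $\epsilon$-bad for $D_v$, the mean of the final comparison is at least $3r$. So the test accepts with probability at most $2\delta$. By (4), any random $v$ that is always large satisfies

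$${\rm KL}(\mathsf M_0\,\|\,{\rm E}\,\mathsf M_v)\ge\lambda/4 .\tag{6}$$

*The perturbation.* Let $A$ be a maximal $\epsilon$-separated subset of $C_r$. Apply Lemma 7 (Appendix A) with

$$m=B\big((1+\sqrt{d/\lambda}\,)\,n+T_0\big),$$

where $B$ is a large absolute constant. The resulting random $v$ has divergence at most $Kd(n/m)^2<\lambda/4$. By (6), one of its values is not large. The second conclusion of the lemma then gives $w(A)\le K(r\sqrt m+\sigma_r)$.

By (F1), $w(C_r)\le w(A)+K\sqrt{\epsilon d\ln(1/\epsilon)}$. Therefore $w(C_r)^2/r^2\le K(m+V+T_0)$. Part (i) and the inequality $\sqrt{d\lambda}/\epsilon\le T_0$ finish the proof. □

**Theorem 5 (Instance optimality)** *For every class $C$ and every distribution $D$,*

$${\rm E}_DT_{\tt A}\ \le\ K\,T_0+K\left(1+\sqrt{\frac d{\ln(1/\delta)}}+\frac{\ln\ln(1/\epsilon)}{\ln(1/\delta)}\right)T^*(D).$$

**Proof** Take the infimum over $L$ in Theorem 4 and substitute into Theorem 2. Part (i) gives $V\bar\lambda\le K(\bar\lambda/\lambda)T^*(D)+K\bar\lambda/\epsilon$, and $\bar\lambda/\epsilon\le T_0$. Part (ii) bounds $\Gamma$. □

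## 3 Comparison with distribution-*specific* stopping rules

We now show that learners designed for one distribution can gain the whole factor $\Lambda$, whatever the class.

**Theorem 6 (Cost of adaptation)** *Let $\epsilon\le1/(16d^2)$. For every learner $L$ that solves $(C,\epsilon,\delta)$, there is a distribution $D$ with*

$${\rm E}_DT_L\ \ge\ c\,\Lambda\,\big(T^*(D)+T_0\big).$$

**Proof** The assumption gives $T_0\le K\lambda\epsilon^{-7/4}$.

*(1) Learners designed for $D$.* Fix $h\in C$. Suppose that for each $\beta\le\delta$ there is a test on $n(\beta)$ examples with two properties. It accepts with probability at least $1/2$ under $D$, and with probability at most $\beta$ under any distribution for which $h$ is $\epsilon$-bad.

Run these tests successively with $\beta_i=2^{-i-1}\delta$ for $i\ge1$, while running Procedure A with confidence parameter $\delta/2$ on the same stream. Return $h$ if a test accepts before A halts, and the answer of A otherwise. This learner solves $(C,\epsilon,\delta)$, so

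$$T^*(D)\le\sum_{i\ge1}2^{1-i}n(\beta_i).\tag{7}$$

*(2) The term $1+\sqrt{d/\lambda}$.* Let $x_1,\dots,x_d$ be shattered. For $b\in\{0,1\}^d$, let $D^b$ choose $x_i$ uniformly and label it $b_i$ with probability $(1+8\epsilon)/2$. The excess error of a concept is $8\epsilon$ times the fraction of coordinates where it differs from $b$.

A concept that agrees with $b$ is not $\epsilon$-bad for any distribution within total variation $\epsilon/2$ of $D^b$. Apply (F6), merging all examples outside the support of $D^b$ into one outcome. By (7),

$$T^*(D^b)+T_0\le K(\sqrt{d\lambda}+\lambda)/\epsilon^2 .$$

Let $t=\max_b{\rm E}_{D^b}T_L$. Every concept is bad for at least one of two complementary vectors, so (4) gives $t\ge c\lambda/\epsilon^2$.

If $L$ is cut off after $\lfloor16t\rfloor$ examples, its expected fraction of wrong coordinates is at most $\frac18+\delta+\frac1{16}\le\frac14$. Averaging over $b$ and the coordinates, some two adjacent vectors give sample laws at total variation distance at least $1/2$. Their divergence per example is at most $K\epsilon^2/d$. Pinsker's inequality gives $t\ge cd/\epsilon^2$.

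The ratio of $t$ to $T^*(D^b)+T_0$ is therefore at least

$$c\,\frac{d+\lambda}{\sqrt{d\lambda}+\lambda}\ \ge\ \frac c2\left(1+\sqrt{d/\lambda}\right).$$

*(3) The term $\ln\ln(1/\epsilon)/\lambda$.* By step (2), we may assume that $\epsilon$ is below any desired absolute constant. Put $J=\lfloor\sqrt{\ln(1/\epsilon)}\rfloor$ and $\theta_i=2\epsilon J^i\le\epsilon^{7/8}$ for $1\le i\le J$. Let $D^{(\theta)}$ be supported on $x_1$, with label 1 having probability $(1+\theta)/2$.

Fix $h\in C$ with $h(x_1)=1$. If $h$ is $\epsilon$-bad for some distribution, then either that distribution has mass above $\epsilon$ away from $x_1$, or label 0 is more likely than label 1 at $x_1$. Consider the test that accepts when all examples lie at $x_1$ and at least a fraction $\frac12+\frac{\theta_i}4$ are positive. By Hoeffding's inequality and $\theta_i^2\le\epsilon$, it meets the requirements of step (1) with $n(\beta)\le K\theta_i^{-2}\ln\frac1\beta$. Thus

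$$T^*(D^{(\theta_i)})+T_0\le K\lambda/\theta_i^2 .$$

It remains to show that ${\rm E}T_L>(\ln J)/(4\theta_i^2)$ under some $D^{(\theta_i)}$. Suppose not. The distributions $D^{(\theta_i)}$ and $D^{(-\theta_i)}$ require opposite answers and have divergence at most $3\theta_i^2$. By Pinsker's inequality, the event $\theta_i^2T_L\le\frac1{96}$ has probability at most $2\delta+\frac18\le\frac14$ under $D^{(\theta_i)}$. By Markov's inequality, the event

$$E_i=\{\tfrac1{96}<\theta_i^2T_L\le\ln J\}$$

then has probability at least $1/2$ under $D^{(\theta_i)}$.

Since ${\rm KL}(D^{(\theta_i)}\|D^{(0)})\le\theta_i^2$, inequality (4) shows that $E_i$ has probability at least $1/(4\sqrt J)$ under $D^{(0)}$. For large $J$ these $J$ events are disjoint and their probabilities sum to more than 1, a contradiction. □

## A Hiding a perturbation

Recall the laws $\mathsf M_v$ of $n$ signed points from the proof of Theorem 4. All random functions below take finitely many values.

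**Lemma 7** *Let $A\subseteq C$ be nonempty and $\epsilon$-separated, with $d_{\rm P}$-diameter at most $\sigma^2$. Let $h_0\in C$ and $m\ge\max\{n,Kd\ln(1/\epsilon)/\epsilon\}$. There is a random function $v:X\to[-\frac12,\frac12]$ such that*

$${\rm KL}(\mathsf M_0\|{\rm E}\,\mathsf M_v)\le Kd\,(n/m)^2,$$

*and every value of $v$ satisfies*

$$w(A)\le K\Big(\sqrt m\,\max_{h\in A}\langle v,h-h_0\rangle+\sigma\Big).$$

We will add perturbations at many scales, so we first pass to a distance that obeys the triangle inequality. Let $\mathsf G_v$ be the law of the pairs $(x_i,s_i|g_i|)$, where $(x_i,s_i)_{i\le n}\sim\mathsf M_v$ and the $g_i$ are independent standard normals.

For two laws on $X^n\times\mathbb R^n$ with first marginal ${\rm P}^n$, let $\mathcal W^2$ be the ${\rm P}^n$-average of the squared Wasserstein distance $W_2^2$ between their conditional laws on $\mathbb R^n$. Then $\mathcal W$ satisfies the triangle inequality, and $\mathcal W^2$ is jointly convex.

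**Claim 8** *Let $u$ be a random function and $u'$ an independent copy.*

(a) *If $v$ is fixed and $|v|,|v+u|\le\frac12$, then $\mathcal W({\rm E}\,\mathsf G_{v+u},\mathsf G_v)^2\le K\ln{\rm E}\exp(2n\langle u,u'\rangle)$.*

(b) *If $|u|\le\frac12$, then ${\rm KL}(\mathsf M_0\|{\rm E}\,\mathsf M_{u/2})\le\frac12\mathcal W({\rm E}\,\mathsf G_u,\mathsf G_0)^2$.*

**Proof** (a) Given the $x_i$, the law $\mathsf G_v$ is a product of measures whose densities with respect to the standard normal lie in $[\frac12,\frac32]$. By (F5), the left side is at most $K\,{\rm KL}({\rm E}\,\mathsf G_{v+u}\|\mathsf G_v)$. By Jensen's inequality, this divergence is at most the logarithm of the second moment of the likelihood ratio. That moment equals

$${\rm E}\left(1+\int\frac{uu'}{1-v^2}\,d{\rm P}\right)^n=\sum_{k=0}^n\binom nk\int\Big({\rm E}\prod_{i\le k}u(x_i)\Big)^2\prod_{i\le k}\frac{d{\rm P}(x_i)}{1-v(x_i)^2}.$$

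Using $\binom nk\le n^k/k!$ and $1/(1-v^2)\le2$ bounds it, term by term, by the series for ${\rm E}\exp(2n\langle u,u'\rangle)$.

(b) Add independent standard normals $g_i'$ to the real coordinates of both laws. Two normal laws with identity covariance have divergence equal to half the squared distance between their means. Applying convexity of KL along an optimal coupling, the smoothed laws have divergence at most $\mathcal W^2/2$.

Now take signs. Since ${\rm E}[{\rm sign}(g_i)\,{\rm sign}(g_i+g_i')]=\frac12$, the two operations together send $\mathsf G_u$ to $\mathsf M_{u/2}$. Data processing completes the proof. □

The next lemma treats one scale. Its cost *decreases* once the logarithm of the number of concepts exceeds $d$, which makes the costs summable over all scales.

**Lemma 9** *Let $h_0,f_1,\dots,f_N\in C$, where $R=\ln N\ge40$ and $\rho\le d_{\rm P}(f_i,f_{i'})\le1024\rho$ for some $\rho>0$ and all $i\ne i'$. There are a distribution $Q$ on the indices and functions $u_i:X\to[-1,1]$ with the following properties.*

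(a) *$\langle u_i,f_i-h_0\rangle\ge\rho/16$ for every $i$ in the support of $Q$.*

(b) *For independent $i,i'\sim Q$ and $0\le\theta\le c$,*

$$\ln{\rm E}\exp\big(\theta R\langle u_i,u_{i'}\rangle/\rho\big)\le K\theta^2\min\{R,\ d(d/R)^{1/10}\}.$$

**Proof** *(1) Choice of $Q$.* The numbers $d_{\rm P}(f_i,h_0)$ lie in an interval of length $1024\rho$. So they differ by at most $\rho/4$ on some index set $I$ with $|I|\ge N/4096\ge e^{3R/4}$. Define a measure and a function by

$$\mu=\frac R{6144\rho}\,{\rm P},\qquad \psi(a)=1-a^{3/2}-(1-a)^{3/2}.$$

The function $\psi$ is continuously differentiable on $[0,1]$ and symmetric about $\frac12$. It satisfies

$$-\psi''\ge2,\qquad \tfrac12\min\{a,1-a\}\le\psi(a)\le3a(1-a).$$

For a distribution $Q$ on $I$, put $a_Q={\rm E}_Qf_i$. Since $2\int a_Q(1-a_Q)\,d{\rm P}$ is the mean distance between two independent draws, we have $0\le\int\psi(a_Q)\,d\mu\le R/4$.

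Choose $Q$ to maximize ${\rm Ent}(Q)-\int\psi(a_Q)\,d\mu$, where Ent is Shannon entropy, and write $a=a_Q$. Comparison with the uniform distribution gives ${\rm Ent}(Q)\ge\frac23\ln|I|$. Consequently every $Q(i)\le\frac12$, since otherwise ${\rm Ent}(Q)\le\ln2+\frac12\ln|I|$. For each $i\in I$ it follows that

$$\langle f_i-a,f_i-h_0\rangle=\tfrac12{\rm E}_{i'\sim Q}\big[d_{\rm P}(f_i,f_{i'})+d_{\rm P}(f_i,h_0)-d_{\rm P}(f_{i'},h_0)\big]\ge\tfrac3{16}\rho .\tag{8}$$

*(2) An entropy inequality.* Since $\psi'$ is bounded and entropy has infinite slope at the boundary, $Q$ has full support on $I$. The Lagrange condition says that $-\ln Q(i)-\int\psi'(a)f_i\,d\mu$ does not depend on $i$. For any $Q'$ on $I$, with $a'=a_{Q'}$, we therefore have

$${\rm Ent}(Q')={\rm Ent}(Q)+\int\psi'(a)(a'-a)\,d\mu-{\rm KL}(Q'\|Q).$$

Global maximality of $Q$ now gives

$$\int\big[\psi(a)+\psi'(a)(a'-a)-\psi(a')\big]\,d\mu\ \le\ {\rm KL}(Q'\|Q).\tag{9}$$

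The integrand is at least $(a'-a)^2$. Using also the variational formula for exponential moments, for every bounded $g$ we obtain

$$\|a'-a\|_\mu^2\le{\rm KL}(Q'\|Q),\qquad \ln{\rm E}_Q\exp\langle f_i-a,g\rangle_\mu\le\tfrac14\|g\|_\mu^2 .\tag{10}$$

Here the subscript $\mu$ refers to $L_2(\mu)$.

Let $K_1$ be a large constant, fixed in step (3). If $R\le K_1d$, take $u_i=f_i-a$. Then $\|u_i\|_\mu^2\le R$, and (8) and (10) prove the lemma. From now on assume $R>K_1d$.

*(3) Removing the points of frequent disagreement.* Put $p=\min\{a,1-a\}$ and $U_\alpha=\{p\ge\alpha\}$. Suppose ${\rm P}(U_\alpha)>0$. By (F1), we can partition $I$ into at most $\exp(Kd\ln(e/\alpha))$ cells, each of diameter at most $\alpha/6$ under ${\rm P}(\cdot\mid U_\alpha)$.

Apply (9) to $Q$ conditioned on a cell, restrict the integral to $U_\alpha$, and average over the cells with their $Q$-probabilities. The linear term cancels, and the right side is at most the logarithm of the number of cells. On $U_\alpha$ we have $\psi(a)\ge\alpha/2$. For each cell we have $\int_{U_\alpha}\psi(a')\,d\mu\le\alpha\mu(U_\alpha)/4$. Hence

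$$\mu(U_\alpha)\le Kd\,\alpha^{-1}\ln(e/\alpha)\le Kd\,\alpha^{-5/4}.$$

Take $\alpha=(d/R)^{2/5}$ and $U=U_\alpha$. For large enough $K_1$ we have $\alpha<\frac12$ and ${\rm P}(U)\le K\rho\sqrt{d/R}\le\rho/8$. Define $u_i=(f_i-a)1_{X\setminus U}$. Part (a) follows from (8).

For the rest of the proof restrict $\mu$ to $X\setminus U$. Integrating the bound on the level sets gives

$$\eta:=\int p^{3/2}\,d\mu\le Kd\int_0^\alpha s^{1/2}s^{-5/4}\,ds\le Kd\,(d/R)^{1/10}.$$

Let $S_i\subseteq X\setminus U$ be the set where $f_i$ takes the value that is less likely under $Q$. Then $u_i=\pm(1_{S_i}-p)$, with a sign that depends only on $x$.

For any $Q'$, put $p'(x)=Q'\{i:x\in S_i\}$. By the symmetry of $\psi$ and the convexity of $(1-p)^{3/2}$, the integrand in (9) is at least

$$p'^{3/2}-\tfrac32p^{1/2}p'+\tfrac12p^{3/2}\ \ge\ \tfrac12p'^{3/2}-\tfrac32p^{3/2}.$$

Thus

$$\int p'^{3/2}\,d\mu\le3\eta+2\,{\rm KL}(Q'\|Q),\qquad \|p'-p\|_\mu^2\le{\rm KL}(Q'\|Q).\tag{11}$$

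*(4) Conditioning on common points.* For a tuple $\mathbf x=(x_1,\dots,x_k)$, let $\pi(\mathbf x)$ be the $Q$-probability that $S_i$ contains all its entries. When $\pi(\mathbf x)>0$, conditioning on this event gives a distribution $Q'$ with ${\rm KL}(Q'\|Q)=\ln(1/\pi(\mathbf x))$. Denote its function $p'$ by $p_{\mathbf x}$. Define

$$Z(q,s)=\sum_{k\ge0}\frac{s^k}{k!}\int\pi(\mathbf x)^q\,d\mu^k(\mathbf x)\ \ge\ 1 ,$$

and let ${\rm E}_{q,s}$ denote averaging over tuples with these weights, normalized. The measure $\mu$ is finite and $\pi$ takes finitely many values, so we may differentiate term by term:

$$\partial_s\ln Z={\rm E}_{q,s}\int p_{\mathbf x}^q\,d\mu,\qquad \partial_q\ln Z=-{\rm E}_{q,s}\ln\frac1{\pi(\mathbf x)} .$$

By (11), $\partial_s\ln Z+2\,\partial_q\ln Z\le3\eta$ whenever $q\ge\frac32$. Hence $\ln Z(\frac32+2s,s)\le3\eta s$.

The function $\ln Z$ is nonincreasing and convex in $q$. For $0\le s\le\frac18$ it follows that

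$${\rm E}_{2,s}\ln\frac1{\pi(\mathbf x)}\le4\big(\ln Z(\tfrac74,s)-\ln Z(2,s)\big)\le12\eta s .\tag{12}$$

*(5) Centering the overlap.* Let $Y=\mu(S_i\cap S_{i'})$ for independent $i,i'\sim Q$. Then ${\rm E}Y=\|p\|_\mu^2\le\eta$ and $Z(2,s)={\rm E}e^{sY}$. Put $\phi(s)=\ln{\rm E}e^{s(Y-{\rm E}Y)}\ge0$. The formula for $\partial_s\ln Z$ gives

$$\phi'(s)={\rm E}_{2,s}\|p_{\mathbf x}-p\|_\mu^2+2\langle p,\ {\rm E}_{2,s}p_{\mathbf x}-p\rangle_\mu .$$

For $s\le\frac18$, the first term is at most $12\eta s$ by (11) and (12).

For the second term, expanding the exponential shows that

$${\rm E}_{2,s}\,p_{\mathbf x}(x)={\rm E}\big[1_{S_i}(x)e^{sY}\big]\big/{\rm E}e^{sY}.$$

This is the function $p'$ for the first marginal of $Q\times Q$ reweighted by $e^{sY}$. The reweighted law has divergence $s\phi'-\phi\le s\phi'$ from $Q\times Q$, so its marginal has divergence at most $s\phi'$ from $Q$. By (11),

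$$\phi'\le12\eta s+2\sqrt{\eta s\phi'}\le14\eta s+\tfrac12\phi' .$$

Therefore $\phi(s)\le14\eta s^2$ for $s\le\frac18$.

Finally,

$$\langle u_i,u_{i'}\rangle_\mu=(Y-{\rm E}Y)-\langle1_{S_i}-p,p\rangle_\mu-\langle1_{S_{i'}}-p,p\rangle_\mu .$$

For $s\le\frac1{16}$, Cauchy–Schwarz, independence and (10) give

$$\ln{\rm E}\exp\big(s\langle u_i,u_{i'}\rangle_\mu\big)\le\tfrac12\phi(2s)+s^2\|p\|_\mu^2\le29\eta s^2 .$$

Setting $s=6144\theta$ proves (b). □

**Proof of Lemma 7** For $j\ge0$, let $a_j=\sqrt{2^j/(m\epsilon)}$ if $2^{2^j}\le|A|$, and $a_j=0$ otherwise. With $B$ a large absolute constant, let

$$b_j=B\,\frac nm\,\min\{2^j,\ d(d/2^j)^{1/10}\}^{1/2},\qquad \alpha_j=\sum_{k\ge j}a_k,\qquad \beta_j=\sum_{k\ge j}b_k .$$

By (F1) and the assumption on $m$, we have $\alpha_0\le K\sqrt{\ln|A|/(m\epsilon)}\le\frac12$. The $b_j$ decay geometrically on both sides of $2^j=d$, so $\beta_0\le K\sqrt d\,n/m$.

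For nonempty $A'\subseteq A$, a *$j$-plan for $A'$* is a finitely valued random pair $(u,h)$ with $h\in A'$ and $|u|\le\alpha_j$, such that

$$\mathcal W({\rm E}\,\mathsf G_{v+u},\mathsf G_v)\le\beta_j\qquad\text{for every fixed }v\text{ with }|v|\le\tfrac12-\alpha_j .$$

Its *value* is the minimum of $\langle u,h-h_0\rangle$ over its outcomes. Let $F_j(A')$ be the supremum of these values. Taking $u=0$ shows that $F_j\ge0$. Also $F_j$ is monotone under inclusion, and $F_j\ge F_{j+1}$ because every $(j+1)$-plan is a $j$-plan.

We check the growth condition of (F4) for $j\ge6$. Take $\rho$, points $f_i$ and sets $A_i$ as stated there. Separation of $A$ gives $\rho\ge\epsilon/1024$. Let $Q$ and $u_i$ come from Lemma 9, with $R=2^j\ln2$, and put

$$\gamma=c_1\sqrt{2^j/(m\rho)},$$

where $c_1\le\frac1{32}$ is a small absolute constant. Then $\gamma\le a_j$.

Draw $i\sim Q$, and then draw $(\tilde u,h)$ from a $(j+1)$-plan for $A_i$. We claim that $(\gamma u_i+\tilde u,h)$ is a $j$-plan for $\bigcup_iA_i$. Its function is bounded by $\alpha_j$. Now let $|v|\le\frac12-\alpha_j$. Each $v+\gamma u_i$ is bounded by $\frac12-\alpha_{j+1}$, so convexity gives

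$$\mathcal W({\rm E}\,\mathsf G_{v+\gamma u_i+\tilde u},\ {\rm E}\,\mathsf G_{v+\gamma u_i})\le\beta_{j+1}.$$

Claim 8(a) and Lemma 9(b), with $\theta=2c_1^2n/(m\ln2)$, give

$$\mathcal W({\rm E}\,\mathsf G_{v+\gamma u_i},\ \mathsf G_v)\le b_j .$$

The triangle inequality proves the claim.

For $h\in A_i$ we have $\langle u_i,h-h_0\rangle\ge\rho/16-\rho/64\ge\rho/32$. Choosing nearly optimal plans for the $A_i$ therefore yields

$$F_j\Big(\bigcup_iA_i\Big)\ge c^*\sqrt{2^j\rho}+\min_iF_{j+1}(A_i),\qquad c^*=\frac{c_1}{32\sqrt m}.$$

For $j<6$, add the constant $c^*\sigma\sum_{k=j}^52^{k/2}$ to $F_j$. Since $\sqrt\rho\le\sigma$, the modified functionals satisfy the growth condition for every $j$. In terms of the original $F_0$, (F4) gives

$$w(A)\le K\big(\sqrt m\,F_0(A)+\sigma\big).$$

Take a $0$-plan $(u,h)$ for $A$ with value at least $F_0(A)/2$, and set $v=u/2$. This proves the second conclusion. The first follows from Claim 8(b) and the bound on $\beta_0$. □

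## B Results used from the literature

**(F1) Packing** [Hau95]. Under any probability measure and for $0<\alpha\le1$, an $\alpha$-separated subset of $C$ has at most $\exp(Kd\ln(e/\alpha))$ members. Dudley's entropy bound [Tal14] then gives

$${\rm E}\sup\{G_f-G_g: f,g\in C,\ d_{\rm P}(f,g)\le\alpha\}\le K\sqrt{\alpha d\ln(e/\alpha)} .$$

**(F2) Relative deviations** [BBL05, Theorem 5.1]. Let $\alpha\le\frac12$ and $n\ge Kd\ln(1/\alpha)/\alpha$. With probability at least $15/16$, a sample of size $n$ has $\hat d(f,g)\le2d_{\rm P}(f,g)+\alpha$ for all $f,g\in C$. This is the relative VC inequality for symmetric differences, whose growth function is at most the square of that of $C$.

**(F3) Chaining.** Let $A\subseteq C$ be finite with $d_{\rm P}$-diameter at most $\sigma^2$, and let $u\ge1$. With probability at least $1-e^{-u}$, a sample of size $n$ satisfies

$$\max_{f,g\in A}|\hat e(f)-\hat e(g)-e(f)+e(g)|\le K\left(\frac{w(A)+\sigma\sqrt u}{\sqrt n}+\frac{\ln|A|+u}n\right).$$

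This is [Dir15, Theorem 3.5] with increments bounded by Bernstein's inequality. Its $\gamma_2$ term is at most $Kw(A)/\sqrt n$ by the majorizing measure theorem [Tal14]. Its $\gamma_1$ term, for the discrete metric scaled by $1/n$, is at most $K\ln|A|/n$.

**(F4) Growth criterion** [Tal14, Section 2.3]. Let $A\subseteq C$ be finite, with positive pairwise distances and $d_{\rm P}$-diameter at most $\sigma^2$. Let $F_0\ge F_1\ge\dots\ge0$ be functions on its nonempty subsets, monotone under inclusion, and let $c^*>0$. Suppose that

$$F_j\Big(\bigcup_{i=1}^NA_i\Big)\ge c^*\sqrt{2^j\rho}+\min_iF_{j+1}(A_i)$$

whenever the following hold:

- $j\ge0$, $\rho>0$ and $N=2^{2^j}$.
- The points $f_1,\dots,f_N\in A$ have pairwise $d_{\rm P}$-distances in $[\rho,1024\rho]$.
- Each $A_i$ is a nonempty subset of $\{h\in A:d_{\rm P}(h,f_i)\le\rho/64\}$.

Then $w(A)\le K(F_0(A)/c^*+\sigma)$. This is Talagrand's partitioning theorem for the metric $\sqrt{d_{\rm P}}$ with separation parameter 16, followed by the generic chaining bound.

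**(F5) Transport** [HS87, OV00, BGL01]. Let $\nu$ be a product probability measure on $\mathbb R^n$ whose factors have densities in $[\frac12,\frac32]$ with respect to the standard normal. Then $W_2(\nu',\nu)^2\le K\,{\rm KL}(\nu'\|\nu)$ for every $\nu'$. Indeed, the Gaussian logarithmic Sobolev inequality survives a bounded perturbation of each factor, tensorizes, and implies this inequality.

**(F6) Identity testing** [DGPP18]. Given a distribution on $k$ outcomes, $K\big(\sqrt{k\ln(1/\beta)}+\ln(1/\beta)\big)/\alpha^2$ samples suffice to distinguish it from all distributions at total variation distance at least $\alpha$, with both error probabilities at most $\beta\le\frac13$.
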